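# Computing Optimal Prefix Codes over Countably Infinite Alphabets: Polynomial Time for Almost Every Source in a Regular Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a top-down algorithm for optimal binary prefix codes over a countably infinite alphabet. It applies to every source of finite entropy whose probabilities are positive and nonincreasing and whose tail sums can be queried to any precision. It finds the number of codewords of each length up to $k$ whenever these numbers are uniquely determined. No algorithm that is correct on all such sources halts in any other case. Our main theorem concerns one-parameter families that we call regular. These include the Yule–Simon laws and all families $p_i\propto w_i^s$ with $\inf_i w_{i+1}/w_i>0$. For almost every parameter of such a family, the running time is polynomial in $k$. In particular, for almost every Zipf exponent, given by its binary digits, the symbol $i$ can be encoded and decoded with the exactly optimal code in time polynomial in $\log i$. For these power laws, the exceptional null set is necessarily uncountable in the query model.

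## I. Introduction and Motivation

Let a memoryless source on $\{1,2,\ldots\}$ have finite entropy and probabilities
$$p_1\ge p_2\ge\cdots>0,\qquad \sum_i p_i=1.\tag{1}$$
We seek a binary prefix code of minimum expected length. Huffman's algorithm [2] starts from the two least probable symbols, and here there are none.

Optimal codes are known for special sources. Golomb [3] and Gallager and Van Voorhis [4] treated geometric laws. Humblet [5] treated rapidly decaying tails, including the Poisson law, and Merhav, Seroussi and Weinberger [6] treated two-sided geometric laws. Golin and Ma [7] gave an algorithm for generalized geometric sources, whose optimal trees eventually repeat. Bassino *et al.* [8] solved the problem for pairs of geometric variables at a discrete set of parameters.

For a general source, Linder, Tarokh and Zeger [9] proved that some subsequence of the Huffman codes of the truncations converges to an optimal code; see also [10]. Klimesh and McEliece [11] extended the sibling property to infinite sources. As noted in [8], the convergence argument does not give an effective construction. For power laws, the codes of Baer [12] and Merhav [13] are only near-optimal, and Baer points out that an optimal code need not be computationally tractable. Truncation cannot be efficient for these laws, because the number of codewords of length at most $k$ is exponential in $k$.

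Liu and Yan [1] recently asked how little information determines an optimal length. They bound, within a factor of two, the number of nodes left in Huffman's algorithm when the merged weights first reach $p_1$. This determines the first length for about three quarters of the values of $p_1$. They describe the general construction problem as open.

We start by locating their count to within one, at every threshold (Lemma 3). This is accurate enough to guide a search that begins at the root. The contributions are as follows.

1. We give one algorithm for all sources of finite entropy satisfying (1), with access to their tail sums. It returns the first $k$ levels of the optimal code exactly when they are unique. No algorithm that is always correct can do more (Theorem 1).
2. In every regular family (Definition 2), the optimal lengths are unique outside a countable set of parameters. For almost every parameter, the algorithm runs in time polynomial in $k$ (Theorem 2). To our knowledge, this is the first efficient exact construction covering almost all members of the zeta and Yule–Simon families.
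3. In a regular family with $p_{i+1}/p_i\to1$, every correct algorithm in this model exceeds any prescribed time bound on a residual set of parameters (Theorem 3).

Several tools come from earlier work. Codes are represented by paths as in [14] and [7], and the coins of Lemma 2 are those of Larmore and Hirschberg [15]. A related fractional-knapsack cutoff is used for finite sources in [16]. Lemma 6(b) is close in spirit to the monotonicity results of Parker and Ram [17]. The idea that a pruned dynamic program retains few states on a random instance is due to Beier and Vöcking [18]. Here the only randomness is a single real parameter.

## II. Preliminary

This section fixes the model and describes codes as paths.

### A. Notations

Write $F(n)=\sum_{i>n}p_i$ for $n\ge0$. An *assignment* is a sequence $l=(l_i)$ of nonnegative integers, with Kraft sum $K(l)=\sum_i2^{-l_i}$. For an integer $x\ge1$, put
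$$V(x)=\min\Big\{\sum_ip_il_i:\ K(l)\le x\Big\}.$$
Shannon's lengths have finite cost, and a diagonal argument with Fatou's lemma gives a minimizer. After permuting equiprobable symbols, a minimizer is nondecreasing. We call a nondecreasing minimizer *optimal for $x$*, or simply *optimal* when $x=1$.

An assignment optimal for $x$ satisfies
$$K(l)=x,\qquad l_i\le 2\log_2(1/p_i)+1.\tag{2}$$
For the equality, note that $l_i\to\infty$, so any slack would allow a long codeword to be shortened. The inequality is a weak form of a bound in [19]. To prove it, realize $l$ by a forest of $x$ binary trees. No node is heavier than its parent's sibling, since exchanging the two would reduce the cost. Hence weights at least double in every two steps toward a root.

Let $N_k=\#\{i:l_i\le k\}$. The *$k$-profile* of an optimal assignment is $(N_0,\ldots,N_k)$. A source is *ambiguous* if it has more than one optimal assignment.

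**Definition 1.** Algorithms are deterministic and access the source through an oracle. The query $(n,r)$ returns a number with $r+1$ binary places that differs from $F(n)$ by less than $2^{-r}$. Time is counted in bit operations, including writing queries and reading answers, with $n$ in binary. An algorithm with input $k$ is *sound* on a class of sources if, for every source in the class and all valid answers, any output is the $k$-profile of some optimal assignment.

**Definition 2.** Let $p(s)$ satisfy (1) for $s$ in an open interval $J$, and put $g_i(s)=\ln(p_i(s)/p_{i+1}(s))$. The family is *regular* if every $g_i$ is continuously differentiable and each compact subinterval of $J$ has a constant $C$ such that, for all $i$,
$$g_i\le C,\qquad g_i/C\le g_i'\le Cg_i.\tag{3}$$

For example, let $w_1\ge w_2\ge\cdots>0$ with $\inf_i w_{i+1}/w_i>0$. The family $p_i\propto w_i^s$ is regular on any open interval where it is summable, because $g_i'=g_i/s$. This covers:

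- the zeta and Zipf–Mandelbrot laws $p_i\propto(i+a)^{-s}$, with $a\ge0$ fixed and $s>1$;
- the laws $p_i\propto\exp(-si^\beta)$ with $0<\beta\le1$, and $p_i\propto\exp(-s\ln^2i)$;
- blocks of $d$ i.i.d. geometric variables, listed by decreasing probability.

The Yule–Simon family is also regular, since $g_i=\ln(1+(s+1)/i)$ for $s>0$.

### B. Codes as Paths

A *step* is a pair of integers $(x,z)$ with $1\le z\le2x$, and its cost is $F(2x-z)$. A *path* is a sequence $X_0,X_1,\ldots$ whose consecutive pairs are steps. Its cost is the sum of the costs of its steps.

**Lemma 1.** *The least cost of an infinite path from $x$ is $V(x)$. The paths attaining it correspond bijectively to the assignments optimal for $x$, through*
$$X_0=x,\qquad X_{k+1}=2X_k-N_k.\tag{4}$$

*Proof.* If $l$ is optimal for $x$, the positive numbers $X_k=\sum_i2^{-\max(l_i-k,0)}$ satisfy (4). They therefore form a path, of cost $\sum_kF(N_k)=\sum_ip_il_i$.

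Conversely, take a path of finite cost. Define $N_k$ by (4) and put $l_i=\#\{k\ge0:N_k<i\}$. This assignment has the same cost as the path, and
$$K(l)\le\sum_i\ \sum_{k:N_k\ge i}2^{-k-1}=\sum_kN_k2^{-k-1}\le x.$$
If the cost is $V(x)$, then $K(l)=x$. Equality in the first inequality forces each set $\{k:N_k<i\}$ to be an initial segment. Thus $N_k=\#\{i:l_i\le k\}$. ∎

From now on, paths start at $1$, and an infinite path is *optimal* if its cost is $V(1)$. A $k$-profile is equivalent to the first $k+1$ steps of an optimal path.

Define the *excess* of a step and the *merge weights* by
$$\varepsilon(x,z)=F(2x-z)+V(z)-V(x),\qquad u_j=V(j)-V(j+1).$$
Lemma 1 gives $\min_z\varepsilon(x,z)=0$. Directly from the definitions,
$$\varepsilon(x,j+1)-\varepsilon(x,j)=p_{2x-j}-u_j\qquad(1\le j<2x).\tag{5}$$
For a finite path $P=(P_0,\ldots,P_h)$ of cost $U(P)$, put
$$E(P)=\sum_{i<h}\varepsilon(P_i,P_{i+1})=U(P)+V(P_h)-V(1).$$
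Then $E(P)=0$ exactly when $P$ begins an optimal path.

We have $u_j>0$ by (2), and $u_j\to0$ because $V\ge0$. Since $\varepsilon(1,1)>0$, we have $\varepsilon(1,2)=0$, and so $u_1=1$. We adopt the conventions $u_j=1$ for $j\le0$ and $p_0=2$.

## III. Properties of the Merge Weights

We first study the numbers $u_j$ for an arbitrary source, and then follow them along a regular family.

### A. Arbitrary Sources

Given assignments $a$ and $b$, a *coin* is a pair $(i,h)$ with $b_i<h\le a_i$. Its size is $2^{-h}$.

**Lemma 2.** *If $K(a)+1\le K(b)<\infty$, some set of coins has total size exactly $1$. If $m_i$ of these coins belong to the symbol $i$, then*
$$K(b+m)\le K(b)-1,\qquad K(a-m)\le K(a)+1.$$

*Proof.* The total size of all coins is finite and at least $K(b)-K(a)\ge1$. List them by nonincreasing size. Each partial sum is a multiple of the next size, and so is $1$. Hence some initial segment, possibly infinite, sums to $1$.

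Adding $m_i$ to $b_i$ lowers the Kraft sum by the total size of the $m_i$ largest coins of $i$. Subtracting $m_i$ from $a_i$ raises it by the total size of the $m_i$ smallest. ∎

For $t>0$, let $\ell_i(t)=\max(0,\lfloor\log_2(t/p_i)\rfloor)$ and $A(t)=\#\{i\ge1:p_i>t\}$. Define
$$G(t)=\sum_i2^{-\ell_i(t)}=\sum_{h\ge1}2^{-h}A(2^{-h}t).\tag{6}$$
The symbol $i$ contributes at most $2p_i/t$, so $G(t)$ is finite.

**Lemma 3.** *Let $j\ge1$. If $G(t)\le j$, then $u_j\le t$. If $G(t)\ge j+1$, then $u_j>t$. Consequently $(u_j)$ is nonincreasing, and*
$$1+\#\{j\ge1:u_j>t\}\in\{\lfloor G(t)\rfloor,\lceil G(t)\rceil\}.\tag{7}$$

*Proof.* If $G(t)\le j$, apply Lemma 2 with $a=\ell(t)$ and $b$ optimal for $j+1$. Every coin $(i,h)$ has $p_i\le t2^{-h}$. Since $K(b+m)\le j$, we get $u_j\le\sum_im_ip_i\le t$.

If $G(t)\ge j+1$, take $a$ optimal for $j$ and $b=\ell(t)$. Now every coin has $p_i>t2^{-h}$. Since $K(a-m)\le j+1$, we get $u_j\ge\sum_im_ip_i>t$.

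The two implications give (7). At $t=u_j$, the second gives $G(t)<j+1$, and the first then gives $u_{j+1}\le u_j$. ∎

**Remark 1.** For a finite source, the positive $u_j$ are the weights created by Huffman's merges, in reverse order. Apart from ties, the left side of (7) at $t=p_1$ is the number $n-\delta$ of nodes on the "$\delta$-occasion" of [1].

**Lemma 4.** *Let $(x,z)$ and $(y,y')$ be steps, and put $N=2x-z$.*

(a) $u_x\ge u_z+u_{z+1}-\varepsilon(x,z)$.

(b) *If $\varepsilon(x,z)=0$, then $z>x$, $u_z\le p_N$, $p_{N+1}\le u_{z-1}$ and $u_{x-1}\le u_{z-2}+u_{z-1}$.*

(c) *If $y\le x$ and $y'>z$, then $N\ge1$ and $\varepsilon(y,y')\ge p_N-u_z$.*

(d) *If $y\ge x$ and $y'<z$, then $\varepsilon(y,y')\ge u_{y'}-p_{N+1}$.*

*Proof.* Part (a) restates $\varepsilon(x+1,z+2)\ge0$.

In (b), part (a) gives $u_x>u_z$, so $z>x$. The next two inequalities follow from (5). The last restates $\varepsilon(x-1,z-2)\ge0$ when $x\ge2$, and is trivial when $x=1$.

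For (c), equation (5) gives $\varepsilon(y,y')\ge p_{2y-y'+1}-u_{y'-1}$, where $1\le2y-y'+1\le N$ and $y'-1\ge z$. For (d), it gives $\varepsilon(y,y')\ge u_{y'}-p_{2y-y'}$, where $2y-y'\ge N+1$. ∎

**Lemma 5.** *Let $P_0<\cdots<P_h$ be a path with $E(P)\le Mu_{P_h}$. Then, with $c_M>0$ depending only on $M$,*
$$u_{P_i}\ge c_M\,2^{(h-i)/3}\,u_{P_h}\qquad(0\le i\le h).$$

*Proof.* At most $4M$ steps have excess greater than $u_{P_h}/4$. For every other step $(P_i,P_{i+1})$ with $i\le h-2$, Lemma 4(a) gives $u_{P_i}\ge\frac74u_{P_{i+2}}$. The claim follows because $u_{P_i}$ is nonincreasing in $i$ and $\frac74>2^{2/3}$. ∎

Call a source $p$ *steeper* than a source $q$ if $q_i<q_n$ implies $p_i/p_n<q_i/q_n$ for all $i,n\ge1$.

**Lemma 6.** *Let $p$ and $q$ be sources.*

(a) *For each $j\ge1$ there are integers $0\le m_i\le2\log_2(1/q_i)+1$ such that*
$$u_j(p)\le\sum_im_ip_i,\qquad\sum_im_iq_i\le u_j(q),$$
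*and $q_i+q_{i+1}\le u_j(q)$ whenever $m_i>0$.*

(b) *If $p$ is steeper than $q$, and $P,Q$ are optimal paths for $p,q$ respectively, then $P_h\le Q_h$ for all $h$.*

*Proof.* For (a), apply Lemma 2 with $a$ optimal for $j$ under $q$, and $b$ optimal for $j+1$ under $p$. This gives both displayed inequalities. The bound on $m_i$ follows from $m_i\le a_i$ and (2). If $m_i>0$, then $a_{i+1}\ge a_i\ge1$. Lowering both lengths by one raises $K(a)$ by at most $1$, so $q_i+q_{i+1}\le u_j(q)$.

For (b), consider the first step at which $P$ rises above $Q$. Let $(x,z)$ be the corresponding step of $Q$, and put $N=2x-z$. By Lemma 4(b) and (c), we have $N\ge1$, $u_z(q)\le q_N$ and $u_z(p)\ge p_N$. Apply (a) with $j=z$. Each $i$ with $m_i>0$ has $q_i<q_N$, so
$$\frac{u_z(p)}{p_N}\le\sum_i\frac{m_ip_i}{p_N}<\sum_i\frac{m_iq_i}{q_N}\le1.$$
This is a contradiction. ∎

### B. Regular Families

Fix a regular family and a compact interval $I\subset J$. The letters $c,C$ denote positive constants that depend only on the family and on $I$, and may change from line to line.

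For $n<i$, the function $L=\ln(p_n/p_i)$ satisfies $L/C\le L'\le CL$ by (3). In particular, $p(s)$ is steeper than $p(s')$ when $s>s'$.

Put $L_i=\ln(p_1/p_i)$, and choose $s_0\in J$ to the left of $I$. Then $L_i(s)\ge(1+c)L_i(s_0)$ on $I$, while $p_i(s_0)\le1/i$. Hence $e^{-L_i}\le Ci^{-1-c}$ on $I$. It follows that the entropy is finite, and that $1/p_1=\sum_ie^{-L_i}$ and its derivative are bounded. We obtain, uniformly on $I$ and for some $0<\kappa<1/3$,
$$p_1\ge c,\quad p_{i+1}\ge cp_i,\quad F(n)\le Cn^{-c},\quad\sum_ip_i^{1-3\kappa}\le C,\quad|(\ln p_i)'|\le C\ln\frac e{p_i}.\tag{8}$$

**Lemma 7.** *The following statements hold on $I$.*

(a) *We have $u_{j+1}\ge cu_j$ for all $j$, and $u_{X_h}\ge c^h$ along every optimal path $X$.*

(b) *Each function $\ln\ln(e/u_j(s))$ is Lipschitz with constant $C$.*

(c) *There is $c_0>0$ with the following property. For $j,n\ge1$, put $f_{j,n}=\ln(u_j/p_n)$. If $s'<s$ and $f_{j,n}(s')\le c_0$, then $f_{j,n}(s)\le f_{j,n}(s')-c(s-s')$.*

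(d) *Let $(x,z)$ be a step of a path optimal at $s'$. Put $N=2x-z$ and $\Delta=|s-s'|$. Then, at the parameter $s$,*
$$p_N-u_z\ge c\Delta u_z\ \text{ if }s'<s,\qquad p_{N+1}\le(1-c\Delta)u_{z-1}\ \text{ if }s'>s.$$

*Proof.* (a) For $0<t\le1$, the first $i$ with $p_i\le t/2$ has $p_i\ge ct$ by (8). Its term in (6) doubles when $t$ is halved, so $G(t/2)-G(t)\ge2^{-\ell_i(t)}\ge p_i/t\ge c$. If $t<u_j$, then $G(t)>j$ by Lemma 3. A bounded number of halvings raises $G$ to at least $j+2$, and Lemma 3 then gives $u_{j+1}\ge cu_j$. The last inequality of Lemma 4(b) now yields $u_{X_{h+1}}\ge cu_{X_h}$.

(b) Put $p=p(s)$, $q=p(s')$, $\Delta=|s-s'|$ and $u=u_j(s')$. Put also $\lambda=\ln(e/u)$ and $\lambda_i=\ln(e/q_i)$. By (8), $p_i\le q_ie^{C\Delta\lambda_i}$. Lemma 6(a) therefore gives
$$u_j(s)-u\le C\Delta\sum_im_iq_i\lambda_ie^{C\Delta\lambda_i}.$$
Suppose that $\Delta\lambda$ is less than a sufficiently small constant. The terms with $q_i^\kappa\ge u$ have $\lambda_i\le\lambda/\kappa$, so their sum is at most $C\lambda\sum_im_iq_i\le C\lambda u$. Since $m_i\le C\lambda_i$, each remaining term is at most $Cq_i^{1-2\kappa}\le Cuq_i^{1-3\kappa}$. By (8), these terms sum to at most $Cu$.

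Thus $u_j(s)-u\le C\Delta u\ln(e/u)$. As $u_j\ge c^j$ on $I$, this holds for all sufficiently close $s,s'$, in either order. Hence $u_j$ is Lipschitz and $|u_j'|\le Cu_j\ln(e/u_j)$ almost everywhere, which proves (b).

(c) Choose $c_0>0$ so that $1+p_{i+1}/p_i\ge e^{2c_0}$ on $I$ for all $i\ge1$. Apply Lemma 6(a) to $p=p(s)$ and $q=p(s')$. If $m_i>0$, then $e^{2c_0}q_i\le u_j(q)\le e^{c_0}q_n$. So $\ln(p_n/p_i)$ is at least $c_0$ at $s'$, and from there it grows at rate at least $c_0/C$. Therefore
$$\frac{u_j(p)}{p_n}\le\sum_i\frac{m_ip_i}{p_n}\le e^{-c(s-s')}\sum_i\frac{m_iq_i}{q_n}\le e^{-c(s-s')}\frac{u_j(q)}{q_n}.$$

(d) The first claim is trivial if $N=0$. Otherwise $f_{z,N}(s')\le0$ by Lemma 4(b), and (c) applies. For the second claim, $f_{z-1,N+1}(s')\ge0$. Part (c), with the two parameters interchanged, gives $f_{z-1,N+1}(s)\ge\min(c_0,c\Delta)$. This suffices because $\Delta$ is bounded. ∎

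## IV. Main Results

We construct the algorithm for arbitrary sources, bound its running time in regular families, and then examine the exceptional parameters.

### A. A Top-Down Algorithm

The algorithm works in stages. Stage $B\ge3$ explores $B$ levels at precision $\eta=2^{-B^2}$. Call a step $(y,z)$ *plausible* at this stage if
$$z>y,\qquad u_{z+2}\le p_{2y-z}+3\eta,\qquad p_{2y-z+1}\le u_{z-3}+3\eta.\tag{9}$$
Let $n_B$ be the least $n$ with $F(n)\le\eta/32$.

**Lemma 8.** *For $0\le j\le2^B$ and $1\le y\le2^{B-1}$, the following can be computed in time polynomial in $B+\log n_B$:*

(a) *dyadic numbers $\underline u_j,\overline u_j$ with $u_{j+2}-\eta\le\underline u_j\le u_j\le\overline u_j\le u_{j-2}+\eta$;*

(b) *the endpoints of an interval $Z(y)$ that contains every $z$ with $\varepsilon(y,z)=0$, and for which every step $(y,z)$ with $z\in Z(y)$ is plausible.*

*Proof.* (a) Put $\theta=\eta/2$. By doubling, find $n\le2n_B$ with $F(n)\le\theta/4$, and put $H=\lceil\log_22n\rceil$. Let $t\le1$ be a positive multiple of $\theta$, and let $1\le h\le H$. An approximation of $p_i=F(i-1)-F(i)$ within $2^{-h}\theta/4$ certifies at least one of $p_i>2^{-h}t$ and $p_i\le2^{-h}(t+\theta)$. Binary search over $i\le n$ thus finds an integer $A_h$ with
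$$\min\{n,A(2^{-h}(t+\theta))\}\le A_h\le A(2^{-h}t).$$

Put $\tilde G=\sum_{h\le H}2^{-h}A_h$. The symbols beyond $n$ contribute at most $2F(n)/\theta\le\frac12$ to $G(t+\theta)$. For the other symbols, the terms with $h>H$ contribute at most $n2^{-H}\le\frac12$. Hence $G(t+\theta)-1\le\tilde G\le G(t)$.

Let $j\ge2$. By Lemma 3, $\tilde G\ge j$ certifies $t\le u_{j-1}$, and $\tilde G<j$ certifies $u_{j+1}\le t+\theta$. The first conclusion holds at $t=0$ and the second at $t=1$. Bisection therefore finds $v_j$ with $u_{j+1}-\eta\le v_j\le u_{j-1}$. For $j\le1$, take $v_j=1$. Now set $\underline u_j=v_{j+1}$ and $\overline u_j=v_{j-1}+\eta$.

(b) Let $\tilde p_i$ be within $\eta$ of $p_i$. Comparing $\underline u_z$ with $\tilde p_{2y-z}+\eta$ certifies either $u_z>p_{2y-z}$ or the second inequality in (9). The former passes to all smaller $z$, and excludes $\varepsilon(y,z)=0$ by Lemma 4(b). The latter passes to all larger $z$. Binary search on $y<z\le2y$ gives the left endpoint.

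Similarly, comparing $\overline u_{z-1}$ with $\tilde p_{2y-z+1}-\eta$ certifies either $u_{z-1}<p_{2y-z+1}$ or the third inequality in (9). The former excludes $z$ and all larger values, and the latter passes to all smaller values. This gives the right endpoint. ∎

Part (a) supplies a computable lower bound for $V(z)-V(z')$:
$$\Lambda(z,z')=\sum_{z\le j<z'}\underline u_j\quad(z\le z'),\qquad\Lambda(z,z')=-\sum_{z'\le j<z}\overline u_j\quad(z>z').$$

**Algorithm.** On input $k$, run the following stage for $B=\max(3,k+1)$, and then for each larger $B$ until it stops. Within a stage, $\tilde F(n)$ is a fixed approximation of $F(n)$ within $\eta$.

1. Level $0$ consists of the state $1$, with value $W_0(1)=0$.
2. For $h=1,\ldots,B$, build level $h$ as follows.
   - Form all edges $(y,z)$ with $y$ in level $h-1$ and $z\in Z(y)$. Give each the label $W_{h-1}(y)+\tilde F(2y-z)$.
   - Discard an edge with endpoint $z$ and label $w$ if one of the edges just formed, with endpoint $z'$ and label $w'$, satisfies
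   $$w-w'+\Lambda(z,z')>2B\eta.\tag{10}$$
   - Level $h$ consists of the endpoints of the retained edges. The value $W_h(z)$ is the least label of a retained edge into $z$.
3. If all retained paths of $B$ steps share their first $k+1$ steps, output the corresponding $k$-profile and stop. This is tested by a backward search from level $B$.

A path $P=(P_0,\ldots,P_h)$ with $h\le B$ is a *contender* if its steps are plausible and, for every optimal path $X$,
$$E(P)\le2(u_{a-2}-u_{b+1})+4^B\eta,\quad\text{where } a=\min(P_h,X_h),\ b=\max(P_h,X_h).\tag{11}$$
This notion does not depend on the oracle's answers.

**Lemma 9.** *Each stage retains the first $B$ steps of every optimal path, and every retained path is a contender.*

*Proof.* Each label is within $B\eta$ of the cost of some path ending with that edge. Suppose that an optimal path $X$ is retained through level $h-1$. Its next edge is then formed, and its label $w$ satisfies
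$$w+V(X_h)\le V(1)+B\eta.\tag{12}$$
Every edge formed at this level satisfies $w'+V(z')\ge V(1)-B\eta$. Thus (10) fails, and the edge of $X$ is retained.

Now let $P$ be a retained path of $h\ge1$ steps, and put $y=P_h$ and $x=X_h$. By (10) with $z'=z$, the label of a retained edge exceeds the value of its endpoint by at most $2B\eta$. Hence $U(P)\le W_h(y)+(2B^2+B)\eta$. Compare the edge attaining $W_h(y)$ with the edge of $X$, using the failure of (10) and then (12). This gives
$$E(P)\le V(y)-V(x)-\Lambda(y,x)+(2B^2+4B)\eta.$$
By Lemma 8(a), $V(y)-V(x)-\Lambda(y,x)$ is at most
$$\sum_{a\le j<b}(u_j-u_{j+2}+\eta)\ \text{ if }y\le x,\qquad\sum_{a\le j<b}(u_{j-2}-u_j+\eta)\ \text{ if }y>x.$$
Both sums telescope to at most $2(u_{a-2}-u_{b+1})+2^B\eta$. Finally, $2B^2+4B+2^B\le4^B$. ∎

**Theorem 1.** *Let $p$ satisfy (1) and have finite entropy.*

(a) *The algorithm halts on input $k$ if and only if all optimal assignments have the same $k$-profile. In that case it outputs this profile.*

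(b) *If the $k$-profile is not unique, then no algorithm that is sound on all sources of finite entropy halts on $p$ with input $k$.*

*Proof.* (a) All optimal paths are retained. So the algorithm can halt only if the profile is unique, and its output is then correct.

Conversely, suppose that the profile is unique. The finitely many other paths of $k+1$ steps have positive excess. Plausible paths and optimal paths are increasing, so a contender of $B$ steps has excess at most $2u_{B-1}+4^B\eta$. This tends to $0$, and hence the test in step 3 eventually succeeds.

(b) Suppose that a sound algorithm halts. Its finitely many oracle answers remain valid for the sources $p_i^\pm\propto p_i(1\pm\delta p_i)$ when $\delta>0$ is small. Its output therefore determines a path $(Y_0,\ldots,Y_{k+1})$ that begins an optimal path for $p^+$ and also one for $p^-$.

The source $p^+$ is steeper than $p$, and $p$ is steeper than $p^-$. By Lemma 6(b), every optimal path $X$ for $p$ satisfies $Y_h\le X_h\le Y_h$ for $h\le k+1$. So the profile is unique. ∎

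### B. Polynomial Time for Almost Every Parameter

Level $h$ may contain up to $2^h$ states. We show that, for most parameters, all contenders stay close to the optimal path. A distant contender must have branched off several levels earlier, where the weights are much larger than the error allowed in (11). A small change of the parameter therefore forces the optimal path to move. Since that path moves monotonically, this cannot happen often.

First we note that plausible steps can only double a distance. Let $(x,z)$ be a step with $N=2x-z$, and let $(y,y')$ be plausible. Then
$$p_N-u_z>3\eta\ \Longrightarrow\ y'-z\le\max\{2,2(y-x)\},\tag{13}$$
$$u_{z-1}-p_{N+1}>3\eta\ \Longrightarrow\ z-y'\le\max\{2,2(x-y)\}.\tag{14}$$
If the conclusion of (13) fails, then $y'-3\ge z$ and $2y-y'+1\le N$, so (9) gives $p_N\le u_z+3\eta$. If the conclusion of (14) fails, then $y'+2\le z-1$ and $2y-y'\ge N+1$, so (9) gives $u_{z-1}\le p_{N+1}+3\eta$.

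Return to a regular family and a compact interval $I$. At the first separation of two optimal paths, Lemma 4(b) and (c) force some $f_{j,n}$ to vanish. By Lemma 7(c), each $f_{j,n}$ vanishes at most once. Hence only countably many parameters are ambiguous. Let $I^*$ consist of the other parameters in $I$, and let $X(s)$ be the optimal path at $s\in I^*$.

Lemma 7(a) gives $u_a\ge c^B$ in (11). So, for large $B$, every contender satisfies
$$E(P)\le Cu_a.\tag{15}$$

**Lemma 10.** *Let $D=B^{18}$. The set of $s\in I^*$ for which some contender $(P_0,\ldots,P_h)$ at stage $B$ satisfies $D\le|P_h-X_h(s)|\le2D$ has outer measure $O(B^{-2})$.*

*Proof.* Let $B$ be large. Fix $h\le B$ and the sign of $P_h-X_h(s)$, and call the corresponding parameters *bad*. By Lemma 7(a) and (b), every index $j\le\max_{s\in I^*}X_B(s)$ satisfies
$$u_j(s)\ge e^{-CB},\qquad|\ln u_j(s)-\ln u_j(s')|\le CB|s-s'|\qquad(s,s'\in I).\tag{16}$$

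Cut $I$ into $O(B)$ intervals of length at most $1/B$. Within each, classify the bad parameters by the integer part of $\ln u_{X_h(s)}(s)$. This gives $O(B^2)$ *groups*. Split each group into *cells* according to the number $\lfloor2X_h(s)/D\rfloor$. For a bad $s$, put $x=X_h(s)$ and
$$\sigma(s)=\min\Big\{1,\ \ln\frac{u_{x-3D}(s)}{u_{x+3D}(s)}\Big\}.$$

*1) The length of a cell.* Let $s$ and $s'$ lie in one cell, with $s'<s$ if the sign is positive and $s'>s$ if it is negative. Put $\Delta=|s-s'|$. We claim that
$$\Delta\le CD^{-1/3}\sigma(s)+4^{-B}.\tag{17}$$
We may assume $\Delta>4^{-B}$. Let $P$ be a contender showing that $s$ is bad, and let $Q=X(s')$. Quantities without an argument are evaluated at $s$.

Put $d_i=P_i-Q_i$ for the positive sign, and $d_i=Q_i-P_i$ for the negative sign. Then $d_0=0$. Also $d_h\ge D/2$, because $|Q_h-x|<D/2$.

Since $c4^{-B}e^{-CB}>3\eta$, Lemma 7(d) and (16) show that the first $h$ steps of $Q$ satisfy the hypothesis of (13) or (14), according to the sign. Hence $d_{i+1}\le\max(2,2d_i)$ for $i<h$. Now let $i$ be the first index with $d_i>0$. Then $d_h\le2^{h-i+1}$, so
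$$2^{h-i}\ge D/4.$$

For the positive sign, Lemmas 4(c) and 7(d) give $E(P)\ge c\Delta u_{Q_i}$. We use (16), then Lemma 5 for $Q$ at $s'$, and then the definition of a group:
$$u_{Q_i}(s)\ge c\,u_{Q_i}(s')\ge cD^{1/3}u_{Q_h}(s')\ge cD^{1/3}u_x(s).$$

For the negative sign, Lemmas 4(d) and 7(d) give $E(P)\ge c\Delta u_{P_i}$. Here $a=P_h$, so (15) allows us to apply Lemma 5 to $P$. It gives $u_{P_i}\ge cD^{1/3}u_{P_h}$.

In both cases $E(P)\ge c\Delta D^{1/3}u_a$. On the other hand, $x-3D\le a-2$ and $b+1\le x+3D$. So (11) and Lemma 7(a) give
$$E(P)\le Cu_a\sigma(s)+4^B\eta.$$
As $u_a\ge e^{-CB}$ and $\eta=2^{-B^2}$, the claim (17) follows.

In each nonempty cell, choose a representative $s$ within $4^{-B}$ of its supremum for the positive sign, or of its infimum for the negative sign. By (17), the cell lies in an interval of length $CD^{-1/3}\sigma(s)+2\cdot4^{-B}$.

*2) The sum over cells.* Fix a group, and take the nonempty cells whose numbers lie in one residue class modulo $13$. Order their representatives $s_1,\ldots,s_m$ so that $x_r=X_h(s_r)$ increases. Then $x_{r+1}\ge x_r+6D$, and Lemma 6(b) gives $s_1>\cdots>s_m$.

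Put $\psi_r=\ln u_{x_r-3D}(s_r)$, which lies in $[-CB,0]$. For $r<m$, (16) gives
$$\sigma(s_r)\le\psi_r-\ln u_{x_{r+1}-3D}(s_r)\le\psi_r-\psi_{r+1}+CB(s_r-s_{r+1}).$$
The right side telescopes, and $\sigma(s_m)\le1$. Hence $\sum_r\sigma(s_r)\le CB$.

A group has at most $2^B$ nonempty cells, so its outer measure is at most $CBD^{-1/3}+2^{1-B}$. Summing over the groups, the values of $h$ and the two signs gives $O(B^4D^{-1/3}+B^32^{-B})=O(B^{-2})$. ∎

**Theorem 2.** *There is an absolute constant $\omega$ with the following property. In every regular family, the optimal assignment is unique for all but countably many parameters. For Lebesgue-almost every parameter $s$, there is a constant $C_s$ such that, for all $k\ge1$ and all valid oracle answers, the algorithm outputs the optimal $k$-profile in time at most $C_sk^\omega$.*

*Proof.* It suffices to work on a compact interval $I$, where uniqueness has already been proved.

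By Lemma 7(c), the set where $|f_{j,n}|\le c_0(jn)^{-2}$ has diameter $O((jn)^{-2})$. Apply the Borel–Cantelli lemma to these sets and to those of Lemma 10, and remove the countably many zeros of the $f_{j,n}$. Almost every $s\in I$ then has two properties:

- $|f_{j,n}(s)|\ge\gamma(jn)^{-2}$ for all $j,n\ge1$, with some $\gamma=\gamma(s)>0$;
- for all large $B$, the parameter $s$ lies outside the set of Lemma 10.

Fix such an $s$, and let $X=X(s)$. For the step $(x,z)=(X_i,X_{i+1})$, both $z$ and $N+1=2x-z+1$ are at most $2^{i+1}$. The first property, with Lemmas 4(b) and 7(a), gives a constant $\gamma'=\gamma'(s)>0$ such that
$$\min\{p_N-u_z,\ u_{z-1}-p_{N+1}\}\ge\gamma'e^{-Ci}.\tag{18}$$

*1) The cost of a stage.* For large $B$, the right side of (18) exceeds $3\eta$ for all $i<B$. By (13) and (14), every plausible step from level $i$ satisfies
$$|P_{i+1}-X_{i+1}|\le\max\{2,2|P_i-X_i|\}.$$
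If a retained path ever reached distance at least $D$ from $X$, its first such distance would be at most $2D$. Lemma 9 and the second property exclude this.

Thus all retained states are within $D$ of $X$, and all edges formed end within $2D$ of $X$. There are $O(D^2)$ edges per level, and each sum $\Lambda$ has $O(D)$ terms. Moreover, $\log n_B=O(B^2)$ by (8). By Lemma 8, stage $B$ takes time $O_s(B^{\omega-1})$ for an absolute constant $\omega$. The finitely many smaller values of $B$ affect only the implied constant.

*2) The number of stages.* Let $P$ be a retained path of $B$ steps, with $B$ large. Apply Lemma 5 to $P$ if $P_B\le X_B$, using (15), and apply it to $X$ otherwise. In either case $u_a\le C2^{-B/3}$. By (15), $E(P)\le C2^{-B/3}$.

If $P$ leaves $X$ during its first $k+1$ steps, then Lemma 4(c), (d) and (18) give $E(P)\ge\gamma'e^{-Ck}$. The two bounds are incompatible once $B$ exceeds a constant multiple of $k$, where the constant depends on $s$. So the algorithm stops by stage $O_s(k)$, in total time $O_s(k^\omega)$. ∎

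**Corollary 1.** *For almost every parameter of a regular family, given the oracle for $F$, an optimal prefix code can be encoded and decoded in time polynomial in the codeword length. For almost every zeta law and almost every Yule–Simon law, given only the binary digits of the parameter, the time for the symbol $i$ is polynomial in $\log(i+1)$.*

*Proof.* Use the canonical code [20]. If $N_{k-1}<i\le N_k$, the codeword of $i$ is the $k$-bit representation of
$$2^k\sum_{j<i}2^{-l_j}=2^k-X_k+i-1.$$
The encoder computes the profiles for $k=1,2,\ldots$ until $N_k\ge i$. After reading $k$ bits with value $v$, the decoder computes $i=v-2^k+X_k+1$, and stops if $i\le N_k$. Theorem 2 bounds the time of both.

The tail sums of the zeta and Yule–Simon laws are
$$\frac{\zeta(s,n+1)}{\zeta(s)}\qquad\text{and}\qquad\frac{\Gamma(n+1)\Gamma(s+1)}{\Gamma(n+s+1)}.$$
For fixed $s$, the Euler–Maclaurin and Stirling expansions evaluate them to $r$ bits in time polynomial in $r+\log(n+2)$ [21], [22]. Finally, $l_i=O(\log(i+1))$ by (2). ∎

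### C. The Exceptional Parameters

For power laws, the null set in Theorem 2 cannot be reduced to the countable set of ambiguous parameters, whichever algorithm is used.

**Theorem 3.** *Consider a regular family with $p_{i+1}(s)/p_i(s)\to1$ for every $s$. Its ambiguous parameters are dense. Moreover, take any algorithm that is sound on this family, and any function $T$. For a residual set of parameters, there are infinitely many $k$ for which some valid oracle answers make the running time exceed $T(k)$.*

*Proof.* For fixed $0<\theta<1$, the hypothesis and (6) give
$$G(\theta t)-G(t)\ge\tfrac12\big(A(\theta t/2)-A(t/2)\big)\to\infty\qquad(t\to0).$$
By Lemma 3, it follows that $u_{j+1}/u_j\to1$.

Suppose that an open interval contains no ambiguous parameter. Finitely many oracle answers remain valid under a small change of the parameter. So, by Theorem 1(a), every profile is locally constant, and one path is optimal on the whole interval. Take $s<s'$ in the interval. At the parameter $s$, Lemmas 4(b) and 7(d) give
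$$\frac{p_{N+1}}{p_N}\cdot\frac{u_z}{u_{z-1}}\le1-c(s'-s)$$
for every step $(x,z)$ of this path, where $N=2x-z$. The left side tends to $1$, a contradiction. So the ambiguous parameters are dense.

Fix $m$ and an ambiguous parameter $s_0$. Choose $k\ge m$ for which the $k$-profile at $s_0$ is not unique. The proof of Theorem 1(b), with $p^\pm=p(s_0\pm\delta)$, shows that the given algorithm does not halt at $s_0$. The answers it receives up to time $T(k)$ remain valid in a neighbourhood of $s_0$.

Hence, on a dense open set of parameters, some run with $k\ge m$ lasts longer than $T(k)$. Intersecting these sets over all $m$ completes the proof. ∎

## V. Conclusion

Given the tail sums of a source of finite entropy, an optimal binary prefix code can be built from the root for as many levels as it is unique. In a regular family, for almost every parameter, each codeword takes time polynomial in its length. This holds even when exponentially many symbols precede it.

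The result has two limits. The degree $\omega$ from our proof is large, and we have not tried to reduce it. Also, Theorem 2 gives no time bound at a prescribed parameter, although every output of the algorithm there is correct.
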